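# Opening the Gaps: Generative Behavior Cloning without Continuity or Inference-Time Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Block et al. (2023) showed that a generative model, paired with stabilizing low-level controllers, can imitate the per-step marginals of an arbitrary demonstrator. Their method adds noise to observations so that the policy interpolates between demonstrations. We ask whether the demonstrations can instead be *separated*, by changing only their training weights, and we prove that they always can.

For any $N$ demonstrations of $H$ chunks, there are time-dependent weights, within $\eta$ of uniform in total variation, under which the observations at every step form clusters of radius $\delta$ with margin $\Omega(\delta\eta/\log^2(NH/\eta))$. The weights are consistent with a single memoryless policy, and computing them takes polynomial time and no simulator. Errors below the margin then never compound. Action errors of size $\varepsilon$ cost $O(\sqrt\varepsilon\log(NH/\varepsilon))$ in marginal imitation error, whereas the guarantee for noising scales as $\sqrt{H\varepsilon}$. The rate $\sqrt\varepsilon$ is optimal among memoryless methods that train on demonstrated actions.

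## 1 Introduction

A cloned policy acts on observations produced by its own earlier actions. Near a point where demonstrations branch, a tiny error can change which branch it selects. Over a long task, these changes can distort the frequencies of whole behaviors, even when a low-level controller tracks each selected branch well.

Block et al. [4] address this by making the policy *total variation continuous* (TVC). They add Gaussian noise of scale $\sigma$ to observations during both training and execution. The resulting *replica policy* resamples among nearby demonstrations and preserves their weights exactly. However, an error of size $\varepsilon$ can now alter every decision with probability about $\varepsilon/\sigma$. Their guarantee therefore asks for a precision that shrinks as $1/H$.

If demonstrations arrived only at well-separated clusters, small errors would alter no decision at all. This suggests a question:

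> *Can a slight reweighting give every set of demonstrations a margin, at all time steps at once?*

For one time step, ball growing gives a positive answer. For many steps, the obvious attempts run into trouble. Discarding each demonstration that ever approaches a boundary can discard nearly everything. Discarding only the offending transitions changes the traffic through the clusters, and these changes may accumulate.

### 1.1 Contributions

**Theorem (informal).** *Suppose each of $N$ demonstrations comes with locally stabilizing controllers. One can reweight the data and quantize the observations so that any generative model trained on the result satisfies*

$$\text{marginal imitation error}\ \lesssim\ \sqrt\varepsilon\,\log\frac{NH}{\varepsilon}\ +\ \sum_{h=1}^H\Pr[\text{the model errs by more than }\varepsilon\text{ at step }h].$$

*The probabilities are taken under the training distribution.*

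The result has three parts.

1. **Every demonstrator is close to one with a margin** (Theorem 2). This is a statement about arbitrary processes in metric spaces. It assumes no smoothness, mixing or Markov property.
2. **A margin replaces continuity and inference-time noise** (Theorems 1 and 3). The precision required of the model improves from $1/H$ to $1/\log^2H$. The required chunk length improves from $\log H$ to $\log\log H$. Every training target is an unmodified demonstrated action.
3. **The rate is optimal up to the logarithm** among memoryless methods with such targets (Theorem 4).

### 1.2 Key Ideas

**Unbiased carving.** We grow balls, empty their outer shells, and give each shell's weight to the center of its ball. Drawing centers from the stationary law of a suitable Markov chain preserves every weight in expectation.

**Reweighting in reverse time.** A cluster may have no outgoing demonstration that avoids the next shell. It always has incoming demonstrations that avoid its own shell. We therefore construct the weights from the last chunk to the first.

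**Charging fluctuations to entropy.** Unbiased changes could still grow like $\sqrt H$. We pair each carving with local averaging. Moving weight between two points matters only if their histories differ, and then the averaging increases the entropy of the history. At most $\log N$ of this entropy is available, whatever the horizon.

### 1.3 Related Work

**Compounding error.** Our setting comes from [4], which is the closest work. Cao and Xie [6] use TVC to analyze quantized actions. They incur the same extra factor of $H$, and improve on it through a model-based augmentation. Foster et al. [7] obtain horizon-free bounds from accuracy in Hellinger distance, which an arbitrarily small shift of the actions can destroy. Simchowitz et al. [13] prove exponential lower bounds for smooth deterministic imitators. Zhang et al. [15] avoid compounding for deterministic Markov experts, using either chunking under open-loop stability or noise during data collection. We treat arbitrary demonstrators with a fixed dataset and a memoryless policy.

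**Data curation.** Belkhale et al. [3] relate data quality to distribution shift. Seo et al. [12] reweight transitions by a robust stationary distribution correction. Our weights serve a different purpose, which is to create a geometric margin.

**Techniques.** Ball growing is due to Awerbuch [1] and Leighton and Rao [9], and random radii to Linial and Saks [10] and Bartal [2]. Saks and Zhou [11] keep values away from rounding boundaries to stabilize an iteration. Cancelling flows with a stationary law is familiar from regret matching [8]. The entropy argument is inspired by the telescoping bound for regular branching programs of Braverman et al. [5], and by the Lyapunov functions of Touri and Nedić [14]. To our knowledge, the unbiased carving and the all-times margin theorem are new.

### 1.4 Organization

Section 2 gives the setting and Section 3 the results. Section 4 describes the algorithm, Section 5 outlines its analysis, and Section 6 lists open questions. The appendices contain complete proofs.

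## 2 Setting

**Notation.** Logarithms are natural, $\mathrm{TV}$ is total variation distance, and $\mathrm{Ent}$ is Shannon entropy. Spaces are Polish, and sets and maps are Borel. Laws on finite sets are row vectors. A map on a finite set is identified with its $0/1$ stochastic matrix.

**Dynamics and Demonstrations.** The system is $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^{d_x}$. A demonstration $\omega\sim P$ consists of a trajectory of length $T$ and affine *primitive controllers*

$$\kappa_t(x)=\bar u_t+\mathbf K_t(x-\bar x_t),$$

whose references $(\bar x_t,\bar u_t)$ are that trajectory. The law $P$ is arbitrary. It may be the empirical law of a dataset.

**Chunking Policies.** Let $T=H\tau$ and $t_h=(h-1)\tau+1$. The *composite action* $\mathsf a_h$ lists the $\tau$ controllers starting at time $t_h$. The *observation* $\mathsf o_h$ lists the last $\tau_{\rm obs}\le\tau$ states up to time $t_h$, and the inputs between them. At the first step, $\mathsf o_1=x_1$. A policy draws $\mathsf a_h\sim\pi_h(\mathsf o_h)$ and keeps no other memory.

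The distance $d$ between observations is the largest Euclidean distance between corresponding entries. For composite actions we use

$$d_{\max}(\mathsf a,\mathsf a')=\max_t\big(\|\bar u_t-\bar u'_t\|+\|\bar x_t-\bar x'_t\|+\|\mathbf K_t-\mathbf K'_t\|\big).$$

For two action laws, $\Delta_\varepsilon$ is the minimum over couplings of $\Pr[d_{\max}(\mathsf a,\mathsf a')>\varepsilon]$.

**Desideratum.** The marginal imitation loss at tolerance $\rho$ is

$$\mathcal L_\rho(\pi)=\max_{t\le T}\ \inf_{\text{couplings}}\ \Pr\Big[\max\{\|x^{\exp}_{t+1}-x^\pi_{t+1}\|,\ \|u^{\exp}_t-u^\pi_t\|\}>\rho\Big].$$

The definition in [4] also asks the coupled trajectories to share $x_1$. This makes no difference when $x_1$ is deterministic. We drop it because, in general, no memoryless policy can meet it: two demonstrations may start apart, coincide for a while, and then separate.

**Size of the data.** We say $P$ has *$N$ bins at scale $m$* if, for each $h$, some $N$ sets of diameter at most $m$ almost surely cover $\mathsf o_h$. A dataset of $N$ demonstrations has $N$ bins at every scale. Bounded observations in dimension $d_o$ give $\log N=O(d_o\log(2+1/m))$.

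## 3 Reweighted demonstrations can be cloned without noise

### 3.1 Low-Level Stability

**Assumption 3.1.** There are $B\ge1$ and $\lambda,r_0>0$ such that the following holds for almost every $\omega$, every $h$, and all $r,\varepsilon\le r_0$. Execute a composite action within $\varepsilon$ of $\mathsf a_h(\omega)$, starting within $r$ of $x_{t_h}(\omega)$. After $k$ steps, the state ($k\le\tau$) and the input ($k<\tau$) differ from those of $\omega$ by at most $B(e^{-\lambda k}r+\varepsilon)$.

This follows from the incremental stability assumed in [4], as Appendix A checks.

### 3.2 A guarantee under a margin

Below, $\nu_h$ is the law of the demonstration followed during chunk $h$, and $\nu_0$ describes the start.

**Definition 3.2 (Curation).** Let $0<m\le\delta$. An *$(m,\delta,\eta)$-curation* of $P$ consists of laws $\nu_0,\dots,\nu_H\ll P$, maps $Q_h$ from observations to finitely many observations called *labels*, and laws $\Gamma_h$ of pairs $(y,\omega)$, with three properties.

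- **Fidelity.** $\mathrm{TV}(\nu_h,P)\le\eta$ for $0\le h\le H$.
- **Margin.** For $\nu_{h-1}$-almost every $\omega$, the map $Q_h$ is constant on the closed $m$-ball around $\mathsf o_h(\omega)$. Its value there is within $\delta$ of $\mathsf o_h(\omega)$.
- **Balance.** Under $\Gamma_h$, the label $y$ has the law of $Q_h(\mathsf o_h)$ under $\nu_{h-1}$, and $\omega\sim\nu_h$. Moreover, $d(y,\mathsf o_h(\omega))\le\delta$ almost surely.

A model $\hat\pi_h$ is trained to generate $\mathsf a_h(\omega)$ from $y$, where $(y,\omega)\sim\Gamma_h$. Its target is the conditional law $\pi^{\rm cur}_h(y)$ of $\mathsf a_h(\omega)$ given $y$. Its error is

$$\mathrm{Err}_\varepsilon(\hat\pi)=\sum_{h=1}^H\mathbb E_{y\sim\Gamma_h}\,\Delta_\varepsilon\big(\pi_h^{\rm cur}(y),\hat\pi_h(y)\big).$$

The deployed policy $\hat\pi\circ Q$ samples from $\hat\pi_h(Q_h(\mathsf o_h))$.

**Theorem 1.** *Let Assumption 3.1 hold, and fix an $(m,\delta,\eta)$-curation. Suppose that*

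$$3\delta\le r_0,\qquad \varepsilon\le\frac m{2B},\qquad \tau-\tau_{\rm obs}\ge\frac1\lambda\log\frac{6B\delta}{m}.$$

*Then every model $\hat\pi$ satisfies $\mathcal L_{4B\delta}(\hat\pi\circ Q)\le2\eta+\mathrm{Err}_\varepsilon(\hat\pi)$.*

### 3.3 A general guarantee via curation

Our main result is that good curations always exist.

**Theorem 2 (Every demonstrator is close to one with a margin).** *Let $\mathsf o_1,\dots,\mathsf o_H$ be any process in a Polish metric space, with $N$ bins at scale $m$. Let $0<\eta\le1/2$ and $L=\log(4NH/\eta)$. Then there is an $(m,\delta,\eta)$-curation with*

$$\delta=C_0\,\frac{mL^2}{\eta},$$

*where $C_0$ is universal. For a dataset of $N$ demonstrations, it can be computed from pairwise observation distances in an expected $\mathrm{poly}(N,H,1/\eta)$ arithmetic operations.*

Taking $m=2B\varepsilon$ in Theorems 1 and 2 gives the imitation guarantee.

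**Theorem 3.** *Let Assumption 3.1 hold, let $P$ have $N$ bins at scale $\varepsilon$, and let $\eta,L$ be as above. Suppose that*

$$\rho:=8C_0B^2\,\frac{\varepsilon L^2}{\eta}\le r_0,\qquad \tau-\tau_{\rm obs}\ge\frac1\lambda\log\frac{6C_0BL^2}{\eta}.$$

*Then there is a curation for which every model $\hat\pi$ satisfies*

$$\mathcal L_\rho(\hat\pi\circ Q)\le2\eta+\mathrm{Err}_\varepsilon(\hat\pi).$$

The informal theorem is the case $\eta=\sqrt\varepsilon\log(NH/\varepsilon)$.

The table compares Theorem 3 with the precise form of Theorem 2 of [4]. Both bound the loss at tolerance $\rho$ by $O(\eta)$ plus a sum of $\Delta_\varepsilon$ terms, each for its own training target. We omit stability constants and, for noising, a logarithm.

| | Data noising [4] | Curation |
|---|---|---|
| Admissible $\varepsilon$ | $\rho\eta/(H\sqrt{\tau_{\rm obs}d_x})$ | $\rho\eta/L^2$ |
| Required $\lambda(\tau-\tau_{\rm obs})$ | $\log(H\sqrt{\tau_{\rm obs}d_x}/\eta)$ | $\log(L^2/\eta)$ |
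| Observation at inference | Gaussian noise added | Deterministically quantized |

The remaining square root cannot be removed. Define a *replay scheme* to be a sequence of observation channels $\mathsf W_h$, applied with fresh randomness at each step, together with targets $\pi^0_h(y)$ supported on the demonstrated actions $\mathsf a_h(\omega)$. Both may depend arbitrarily on $P$. Plain cloning, data noising and curation are all replay schemes.

**Theorem 4.** *Let $\varepsilon=1/k^2$ with $k$ a positive multiple of $4$, and let $\tau-\tau_{\rm obs}\ge3$. There are a stable linear system and $1/\varepsilon$ demonstrations, with $H=2$, for which the following holds. Every replay scheme admits a model $\hat\pi$ with $\Delta_\varepsilon(\pi^0_h(y),\hat\pi_h(y))=0$ for all $h,y$, and yet*

$$\mathcal L_{\sqrt\varepsilon/16}(\hat\pi\circ\mathsf W)>\sqrt\varepsilon/16.$$

**Remark 3.3 (The weights must depend on time).** Let the $\mathsf o_h$ be independent and uniform on $[0,1]$, and let $\delta\le1/3$. Among points with the margin property, those sharing a label span at most $2\delta$, and those with different labels are more than $2m$ apart. So these points miss measure at least $m$ in each interval of length $3\delta$. If $\nu_0=\dots=\nu_H$, it follows that $1-\eta\le(1-m/(6\delta))^H$. For $\eta\le1/2$, filtering whole demonstrations therefore gives only $m=O(\delta\eta/H)$.

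### 3.4 Scope and Limitations of Curation

The gain concerns errors below $\varepsilon$. These may be biased and may occur at every step, as with action quantization. Larger errors are counted by a union bound, as in [4]. Exponential error tails cost a further logarithm, but a bound on the mean error alone reintroduces a power of $H$.

For a dataset, the guarantee is dimension-free and $\mathrm{Err}_\varepsilon$ is a training error. For a general population, $L$ grows with the dimension, so the improvement over [4] concerns long horizons. We do not study generalization from a sample to its population.

## 4 CARVE: Computing a Curation

Fix the parameters

$$K=\frac{4NH}\eta\ge8,\qquad L=\log K,\qquad\theta=\frac\eta{4000L},\qquad D=\frac4\theta\log\frac{2K}\theta,\qquad g=4m.$$

We have not optimized constants. Both subroutines act on a finite metric space $V$ with a law $p$ satisfying $p_a\ge1/K$ for all $a$. In particular, $|V|\le K$.

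**Carving.** A *carving* partitions $V$ into cells. Each cell $C$ has a center $c\in C$ and a shell $S\subseteq C\setminus\{c\}$. The map $\phi$ sends each shell to its center and fixes all other points. We call the fixed points *kept*.

**Lemma 4.1 (Unbiased carving).** *There is a random carving, samplable in polynomial time, with the following properties.*

1. *Every point is within $Dg$ of the center of its cell.*
2. *Kept points of different cells are more than $g$ apart.*
3. *Every cell satisfies $p(S)\le\theta p(C)$.*
4. *$\Pr[\phi(a)\ne a]\le\theta$ for every $a$.*
5. *$\mathbb E[p\phi]=p$.*

**Averaging.** Given a carving, let $(C,S,c)$ be the cell containing $a$, and set

$$\gamma(a,b)=\frac{p_a}{p(C)}\Big(p_b\,\mathbf 1\{b\in S\}+p(S)\,\mathbf 1\{b=c\}\Big).$$

This matrix links each point of a cell to the points of that cell whose weights change.

Average $\gamma$ over $\lceil K\rceil$ independent carvings. Replace by zero each column $b$ whose sum exceeds $5\theta p_b$, and call the result $\hat\gamma$. The *averaging kernel* $R$ is defined by

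$$W=\frac{\hat\gamma+\hat\gamma^\top}{14\theta},\qquad R(a,b)=\frac{W(a,b)}{p_a}\quad(b\ne a),$$

with the remaining probability placed on $R(a,a)$.

**Algorithm (CARVE: Curation by Averaging and Reweighting in reVErse time).**

1. Make the bins disjoint and represent each by one of its points. Let $I_h(\omega)$ be the representative of $\mathsf o_h(\omega)$.
2. While some bin at some time has remaining $P$-mass in $(0,1/K)$, discard the demonstrations passing through it. Let $P'$ be $P$ conditioned on what remains. Let $p_h$ be the law of $I_h$ under $P'$, with support $V_h$.
3. For each $h$, draw a carving $\phi_h$ and an averaging kernel $R_h$ for $(V_h,p_h)$, all independently.
4. Set $\nu_H=P'$. For $h=H,\dots,1$, let $\mu_h$ be the law of $I_h$ under $\nu_h$, and set
$$w_h=\mu_hR_h\phi_h,\qquad \nu_{h-1}=\sum_{a\in V_h}w_h(a)\,P'(\,\cdot\mid I_h=a).$$
5. If $\max_h\mathrm{TV}(w_h,p_h)>3\eta/4$, return to step 3.
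6. Let $Q_h(\mathsf o)$ be the center of the cell containing the kept point nearest to $\mathsf o$, with ties broken in a fixed order.
7. Define $\Gamma_h$ by drawing $\omega\sim\nu_h$, then $b\sim R_h(I_h(\omega),\cdot)$, and taking $y$ to be the center of the cell of $b$.

The averaging kernels affect only the training data. They are not used at inference time.

## 5 Analysis Overview

Margin and balance hold by construction. The difficulty is fidelity, because $w_t$ depends on all the carvings from time $t$ to time $H$. The following bound does not depend on their number.

**Proposition 5.1 (The weights do not drift).** *In one pass through steps 3 and 4, for every $t\le H$ and $x\ge0$,*

$$\Pr\big[\mathrm{TV}(w_t,p_t)>\theta\,(3+105L+2500x)\big]\le e^{-x}.$$

**The ancestry matrix.** Fix $t$. A unit of weight at a point $a$ at time $h\ge t$ flows backward to a law $G(a)$ on $V_t$. We follow the stochastic matrix $G$ as $h$ increases. Carving changes the time-$t$ marginal only through differences $G(a)-G(b)$ between points linked by $\gamma$. Averaging turns these same differences into entropy.

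**The potential.** For a stochastic matrix $G$ from $(V,p)$ to $V_t$, and $q=p_t$, define

$$\Psi(z)=\sum_i\sqrt{(z_i-q_i)^2+36\theta^2q_i^2},\qquad \mathcal E(G)=\sum_ap_a\,\mathrm{Ent}(G(a)),$$

$$\Upsilon(G)=\Psi(pG)-210\,\theta\,\mathcal E(G).$$

The function $\Psi$ is a smooth upper bound on $\|z-q\|_1$, and $0\le\mathcal E\le L$. Smoothing at scale $\theta$ makes the final bound linear in $\theta$, which the rate $\sqrt\varepsilon$ requires.

**Lemma 5.2 (One step).** *For fixed $G$ and independent $\phi$ and $R$,*

$$\mathbb E\exp\Big(\frac{\Upsilon(R\phi G)-\Upsilon(G)}{5000\,\theta}\Big)\le1.$$

Iterating this lemma gives an exponential supermartingale, and hence Proposition 5.1. A union bound over $t$ then gives Theorem 2. Appendix C has the details.

## 6 Discussion

The replica policy preserves the demonstration weights exactly, although the marginal loss only asks that they be preserved approximately. That slack is enough to remove continuity, inference-time noise, and the polynomial dependence of the required precision on the horizon.

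We do not know whether the $\log H$ in Theorem 2 is necessary, or whether $L^2$ can be reduced to $L$. It would also be useful to replace the nearest-neighbor quantizer with a learned encoder.

## Appendix A. Imitation under a Margin

### A.1 Assumption 3.1 follows from incremental stability

In [4], the demonstrated gains satisfy $\|\mathbf K_t\|\le R_{\mathbf K}$, and the closed loop is locally incrementally stable. That is, a small initial offset $r$ and small additive input perturbations of size at most $w$ produce a state deviation of at most $c(e^{-\lambda k}r+w)$ after $k$ steps.

A controller $\kappa'$ within $\varepsilon\le1$ of $\kappa$ satisfies

$$\kappa'(x)-\kappa(x)=(\bar u'-\bar u)+(\mathbf K'-\mathbf K)(x-\bar x)-\mathbf K'(\bar x'-\bar x).$$

This has norm at most $w=(1+R_{\mathbf K})\varepsilon$ while $\|x-\bar x\|\le1$. For small $r_0$, induction on $k$ keeps the deviation below $1$ and gives the state bound. The input deviation is at most $R_{\mathbf K}\|x-\bar x\|+w$. This gives Assumption 3.1 for a suitable $B$.

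### A.2 Proof of Theorem 1

**A reference process.** Draw $\omega_0\sim\nu_0$. At step $h$, set $y_h=Q_h(\mathsf o_h(\omega_{h-1}))$. Given the past, draw $\omega_h\sim\Gamma_h(\cdot\mid y_h)$ and $\hat{\mathsf a}_h\sim\hat\pi_h(y_h)$, coupled so that $(\mathsf a_h(\omega_h),\hat{\mathsf a}_h)$ attains $\Delta_\varepsilon$. An optimal coupling exists because the cost is lower semicontinuous, and only finitely many couplings are needed. By balance and induction, $(y_h,\omega_h)\sim\Gamma_h$, so $\omega_h\sim\nu_h$.

**The imitator.** At the start, couple $\omega_0$ with $\omega\sim P$ so that they differ with probability at most $\eta$. Start the imitator at $x_1(\omega)$, and write $\hat{\mathsf o}_h$ for its observations. It plays $\hat{\mathsf a}_h$ if $Q_h(\hat{\mathsf o}_h)=y_h$, and otherwise a fresh sample from $\hat\pi_h(Q_h(\hat{\mathsf o}_h))$. Both labels are determined by the past, so this is a rollout of $\hat\pi\circ Q$.

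**The good event.** Suppose that $\omega=\omega_0$ and that $d_{\max}(\mathsf a_h(\omega_h),\hat{\mathsf a}_h)\le\varepsilon$ for all $h$. This fails with probability at most $\eta+\mathrm{Err}_\varepsilon(\hat\pi)$. We claim that on this event,

$$d\big(\hat{\mathsf o}_h,\mathsf o_h(\omega_{h-1})\big)\le m\quad\text{for all }h.$$

The claim holds for $h=1$. If it holds for $h$, the margin gives $Q_h(\hat{\mathsf o}_h)=y_h$, so the imitator plays $\hat{\mathsf a}_h$. Margin and balance also give

$$d\big(\hat{\mathsf o}_h,\mathsf o_h(\omega_h)\big)\le m+2\delta\le3\delta.$$

Assumption 3.1 applies to $\omega_h$ because $\nu_h\ll P$. Throughout chunk $h$, the imitator is therefore within $B(3\delta+\varepsilon)\le4B\delta$ of $\omega_h$.

The next observation involves only times at least $\tau-\tau_{\rm obs}$ steps into the chunk. Its error is at most

$$B\big(3\delta e^{-\lambda(\tau-\tau_{\rm obs})}+\varepsilon\big)\le m,$$

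which proves the claim. Finally, for a time in chunk $h$, couple $\omega_h$ to a sample of $P$. This costs a further $\eta$. ∎

## Appendix B. Proof of Lemma 4.1

We remove one cell in each round. Let $U$ be the set of unassigned points, initially $V$.

**The radius.** For a candidate center $c\in U$, let $U_k=\{a\in U:d(a,c)\le kg\}$. Call $k\ge1$ *light* if $p(U_k\setminus U_{k-1})\le\theta p(U_k)$.

If $k$ is not light, then $p(U_k)>e^\theta p(U_{k-1})$. Since $p(U_0)\ge1/K$, at most $L/\theta$ indices are not light. Hence the $j$-th light index satisfies $k_j\le j+L/\theta$.

Let $j_{\max}=1+\lceil(2/\theta)\log(2K/\theta)\rceil$. Let $J$ be the minimum of $j_{\max}$ and a geometric variable on $\{1,2,\dots\}$ with success probability $\theta/2$. Given $c$, take

$$C=U_{k_J},\qquad S=U_{k_J}\setminus U_{k_J-1}.$$

**The center.** For $s\ne c$, set $\Lambda(c,s)=p_s\Pr[s\in S\mid\text{center }c]$. The continuous-time Markov chain on $U$ with these rates has a stationary law $\zeta$, which satisfies

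$$\zeta_a\sum_s\Lambda(a,s)=\sum_c\zeta_c\Lambda(c,a)\qquad(a\in U).\tag{B.1}$$

Draw $c\sim\zeta$, draw $J$ independently, and remove $C$ from $U$. There are at most $K$ rounds, each taking polynomially many operations.

**Properties 1–3.** Property 1 holds because $k_J\le j_{\max}+L/\theta\le D$. The kept points of $C$ are within $(k_J-1)g$ of $c$, while all points of later cells are farther than $k_Jg$ from $c$. This gives property 2. Property 3 is lightness.

**Property 4.** Condition on $U$ and $c$, and fix $a\in U$. At most one value $j$ of $J$ puts $a$ in the shell. If $j<j_{\max}$, then

$$\Pr[a\in S]=\tfrac\theta2\Pr[J\ge j]=\tfrac\theta2\Pr[a\in C].$$

If $j=j_{\max}$, the probability is $(1-\theta/2)^{j_{\max}-1}\le\theta/(2K)$. Now sum over rounds. The point $a$ joins exactly one cell, so the total is at most $\theta/2+K\cdot\theta/(2K)=\theta$.

**Property 5.** The left side of (B.1) is the expected weight that $a$ gains in this round. The right side is the expected weight that it loses. Summing over rounds gives $\mathbb E[p\phi]=p$. ∎

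## Appendix C. Existence of Curations

### C.1 The averaging kernel

Property 3 gives, for every carving,

$$\sum_b\gamma(a,b)\le2\theta p_a.\tag{C.1}$$

The sum of column $b$ of $\gamma$ is the weight that $b$ loses plus the weight that it gains. By properties 4 and 5, its mean is at most $2\theta p_b$. It never exceeds the weight of one shell, so it is at most $\theta\le\theta Kp_b$.

Fix one of the $\lceil K\rceil$ carvings in the average. It contributes at most $\theta p_b$ to column $b$. By Markov's inequality, the others contribute at most $4\theta p_b$ with probability at least $1/2$, independently of the fixed carving. On that event the column is retained. Therefore, entrywise,

$$\tfrac12\mathbb E\gamma\le\mathbb E\hat\gamma\le\mathbb E\gamma.\tag{C.2}$$

The matrix $W$ is symmetric, and its row $a$ sums to at most $(2+5)\theta p_a/(14\theta)=p_a/2$. Consequently $R$ is stochastic, $R(a,a)\ge1/2$, and $pR=p$. By property 1, $R$ moves points by at most $2Dg$.

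### C.2 Two elementary bounds

First, every $F:V\to\mathbb R$ satisfies

$$\Big|\sum_ap_a\big(F(\phi(a))-F(a)\big)\Big|\le\sum_{a,b}\gamma(a,b)\,|F(b)-F(a)|.\tag{C.3}$$

Indeed, a cell contributes $\sum_{s\in S}p_s(F(c)-F(s))$ to the sum on the left. For any $a\in C$, this equals

$$p(S)\big(F(c)-F(a)\big)+\sum_{s\in S}p_s\big(F(a)-F(s)\big).$$

Averaging over $a$ with weights $p_a/p(C)$ gives (C.3).

Second, for laws $\mu,\mu'$ on at most $K$ points,

$$\|\mu-\mu'\|_1\le2\|\sqrt\mu-\sqrt{\mu'}\|_2,\qquad|\mathrm{Ent}(\mu)-\mathrm{Ent}(\mu')|\le4L\|\sqrt\mu-\sqrt{\mu'}\|_2.\tag{C.4}$$

The first inequality is Cauchy–Schwarz. For the second, consider $-\sum_iz_i^2\log z_i^2$ on the convex set $\{z\ge0,\ \|z\|_2\le1\}$. Its gradient has entries $-2z_i(1+\log z_i^2)$.

If $1/K\le s\le1$, then $s\log^2s\le sL^2$. If $s<1/K$, then $s\log^2s\le L^2/K$, because $s\log^2s$ increases on $[0,e^{-2}]$ and $K\ge8$. So the gradient has norm at most $2+2\sqrt2L\le4L$.

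### C.3 Proof of Lemma 5.2

Write $Z=pG$, $X=p\phi G-pG$, and $r_{ab}=\|\sqrt{G(a)}-\sqrt{G(b)}\|_2\le\sqrt2$. Define

$$\alpha_i=\sum_{a,b}\gamma(a,b)\big(\sqrt{G(b,i)}-\sqrt{G(a,i)}\big)^2,\qquad\alpha=\sum_i\alpha_i=\sum_{a,b}\gamma(a,b)\,r_{ab}^2,$$

and let $v=\mathbb E\alpha/\theta$. By (C.1), $\alpha\le4\theta$.

**Step 1: the change in $\Psi$.** For $s,s'\ge0$,

$$|s'-s|\le(\sqrt{s'}-\sqrt s)^2+2\sqrt s\,|\sqrt{s'}-\sqrt s|.$$

Apply (C.3) to $F=G(\cdot,i)$, and then use Cauchy–Schwarz and (C.1). This gives

$$|X_i|\le\alpha_i+\sqrt{8\theta\alpha_iZ_i}.\tag{C.5}$$

Let $\psi_i$ be the $i$-th summand of $\Psi$. It satisfies $|\psi_i'|\le1$. For $z\ge0$, it also satisfies

$$\psi_i(z)\ge\big(|z-q_i|+6\theta q_i\big)/\sqrt2\ge4\theta z.$$

The Lipschitz bound and the concavity of the square root give

$$\psi_i(z+x)-\psi_i(z)-\psi_i'(z)x\le\min\Big\{2|x|,\ \frac{x^2}{2\psi_i(z)}\Big\}.$$

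Take $z=Z_i$ and $x=X_i$. If the first term of (C.5) is at least the second, then $2|X_i|\le4\alpha_i$. Otherwise $X_i^2\le32\theta\alpha_iZ_i$, so $X_i^2/(2\psi_i(Z_i))\le4\alpha_i$. Since $pR=p$, summing over $i$ gives

$$\Psi(pR\phi G)\le\Psi(Z)+\langle\nabla\Psi(Z),X\rangle+4\alpha.\tag{C.6}$$

**Step 2: the gain in entropy.** Let $G'=\phi G$ and $z_a=\sqrt{G'(a)}$. Because $pR=p$,

$$\mathcal E(RG')-\mathcal E(G')=\sum_ap_a\sum_bR(a,b)\,\mathrm{KL}\big(G'(b)\,\|\,(RG')(a)\big).$$

We use the standard inequality $\mathrm{KL}(\mu\|\mu')\ge\|\sqrt\mu-\sqrt{\mu'}\|_2^2$. It shows that the inner sum is at least the variance of $z_b$ under $b\sim R(a,\cdot)$. That variance is

$$\tfrac12\sum_{b,b'}R(a,b)R(a,b')\|z_b-z_{b'}\|_2^2\ \ge\ R(a,a)\sum_bR(a,b)\|z_a-z_b\|_2^2.$$

Use $R(a,a)\ge1/2$ and retain only pairs of kept points. This gives

$$\mathcal E(R\phi G)\ge\mathcal E(\phi G)+\beta,\qquad\beta:=\tfrac12\sum_{a,b}W(a,b)\,r_{ab}^2\,\mathbf 1\{a,b\text{ kept by }\phi\}.\tag{C.7}$$

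The entries of $W$ sum to at most $1/2$, so $0\le\beta\le1/2$. By (C.2), the mean of $\sum_{a,b} W(a,b)r_{ab}^2$ lies in $[v/14,\ v/7]$. Any two points are both kept with probability at least $1-2\theta\ge2/3$, independently of $W$. Hence

$$v/42\le\mathbb E\beta\le v/14,\qquad\mathbb E\beta^2\le v/28.$$

**Step 3: the linear term.** Set

$$F(a)=\langle\nabla\Psi(Z),G(a)\rangle-210\,\theta\,\mathrm{Ent}(G(a)),\qquad M=\sum_ap_a\big(F(\phi(a))-F(a)\big).$$

Property 5 gives $\mathbb EM=0$. By (C.4),

$$|F(a)-F(b)|\le(2+840\,\theta L)\,r_{ab}\le3r_{ab}.$$

Then (C.3), Cauchy–Schwarz and (C.1) give $M^2\le18\theta\alpha$. In particular, $|M|\le9\theta$.

**Step 4: conclusion.** By (C.6) and (C.7),

$$\Upsilon(R\phi G)-\Upsilon(G)\le\xi:=M+4\alpha-210\,\theta\beta.$$

The bounds above show that $\xi\le25\theta$ and $\mathbb E\xi\le4\theta v-5\theta v=-\theta v$. They also give

$$\mathbb E\xi^2\le3\Big(18+64+\frac{210^2}{28}\Big)\theta^2v=4971\,\theta^2v.$$

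Since $e^s\le1+s+s^2$ for all $s\le1$,

$$\mathbb E\,e^{\xi/(5000\theta)}\le1-\frac v{5000}+\frac{4971\,v}{5000^2}\le1.\qquad∎$$

### C.4 Proof of Proposition 5.1

Let $A_h(a,b)=P'(I_{h-1}=b\mid I_h=a)$. Then $p_hA_h=p_{h-1}$. Step 4 of the algorithm gives $\mu_{h-1}=w_hA_h$ and $\mu_H=p_H$. Define

$$G_t=\mathrm{Id},\qquad G_h^+=R_h\phi_hG_h,\qquad G_{h+1}=A_{h+1}G_h^+.$$

For $t\le h<H$ we have $w_hG_h=\mu_hG_h^+=w_{h+1}G_{h+1}$. Therefore

$$w_t=w_HG_H=p_HG_H^+.$$

Write $\Upsilon_h$ for the potential on $(V_h,p_h)$. Passing from $G_h^+$ to $G_{h+1}$ leaves the argument of $\Psi$ unchanged. It cannot decrease $\mathcal E$, because entropy is concave. So $\Upsilon_{h+1}(G_{h+1})\le\Upsilon_h(G_h^+)$.

The matrix $G_h$ depends only on the randomness at times $t,\dots,h-1$. It is thus independent of $(R_h,\phi_h)$, and Lemma 5.2 applies conditionally at each step. Since $\Upsilon_t(\mathrm{Id})=6\theta$, we obtain

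$$\mathbb E\exp\Big(\frac{\Upsilon_H(G_H^+)-6\theta}{5000\,\theta}\Big)\le1.$$

Finally,

$$2\,\mathrm{TV}(w_t,p_t)\le\Psi(w_t)\le\Upsilon_H(G_H^+)+210\,\theta L.$$

Markov's inequality completes the proof. ∎

### C.5 Proof of Theorem 2

**Fidelity.** Step 2 discards each of at most $NH$ bins at most once. So $\mathrm{TV}(P',P)\le NH/K=\eta/4$, and every surviving bin has mass at least $1/K$.

Apply Proposition 5.1 with $x=L$. Its threshold is at most $2607\,\theta L<3\eta/4$. By a union bound, step 5 rejects with probability at most $H/K\le1/8$. On acceptance,

$$\mathrm{TV}(\nu_{h-1},P')=\mathrm{TV}(w_h,p_h)\le3\eta/4$$

for every $h$, and fidelity follows. For a dataset, each pass takes polynomially many operations.

**Margin.** Under $\nu_{h-1}$, the point $I_h(\omega)$ has law $w_h$ and is therefore kept. Any $\mathsf o$ within $m$ of $\mathsf o_h(\omega)$ is within $2m$ of $I_h(\omega)$. The kept point nearest to $\mathsf o$ is then within $4m=g$ of $I_h(\omega)$. By property 2, it lies in the same cell. So $Q_h(\mathsf o)$ is the center of that cell, which is within $Dg+m$ of $\mathsf o_h(\omega)$.

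**Balance.** In step 7, the points $b$ and $\phi_h(b)$ share a cell, and $\phi_h(b)\sim w_h$. Hence $y$ has the law of $Q_h(\mathsf o_h)$ under $\nu_{h-1}$. Moreover,

$$d\big(y,\mathsf o_h(\omega)\big)\le Dg+2Dg+m\le13Dm.$$

Since $\log(2K/\theta)\le8L$, we have $13Dm\le C_0mL^2/\eta$ for a universal $C_0$. ∎

## Appendix D. Proof of Theorem 4

**Construction.** Use scalar inputs and the shift register $x_{t+1}=(u_t,u_{t-1})$, with $x_1=0$ and zero feedback gains. This system is nilpotent, so Appendix A.1 gives Assumption 3.1 with universal constants.

Index the demonstrations uniformly by $\ell=ik+j$, where $0\le i,j<k$. Demonstration $\ell$ plays

$$u_1=j/k,\qquad u_2=i/k,\qquad u_t=\ell/k^2\ \ (3\le t\le\tau),\qquad u_t=i\bmod2\ \ (t>\tau).$$

Since $\tau-\tau_{\rm obs}\ge3$, the observation $\mathsf o_2$ depends only on the held value $\ell/k^2$.

Fix a replay scheme. Under $\pi^0\circ\mathsf W$, let $\mu$ be the law of the index of the first action. Let $b(\ell)$ be the probability of playing $1$ in the second chunk after holding $\ell/k^2$.

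Put $\rho=1/(16k)$. Suppose, for a contradiction, that every model with $\Delta_\varepsilon=0$ has $\mathcal L_\rho\le\rho$. We first apply this to $\hat\pi=\pi^0$.

**The first action is nearly uniform.** The states $x_3=(i/k,j/k)$ are $1/k$-separated. Hence $\mathrm{TV}(\mu,\mathrm{Unif})\le\rho$.

**The second action oscillates.** Call $\ell$ *central* if $k/4\le j<3k/4$. The state $x_{\tau+2}$ records both the chosen bit and the held value. A central index with the wrong bit is farther than $\rho$ from every expert state. This event therefore has probability at most $\rho$ under $\mu$, and at most $2\rho$ under the uniform law. That is,

$$\sum_{\ell\text{ central}}\big|b(\ell)-(i\bmod2)\big|\le2\rho k^2=k/8.$$

Each $i$ has $k/2$ central indices, so one of them has error at most $1/4$. Consecutive values of $i$ have opposite parity. It follows that

$$\sum_{\ell=0}^{k^2-2}|b(\ell+1)-b(\ell)|\ge\frac{k-1}2.$$

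**Two perturbations.** Define $\hat\pi^+$ by raising the held value of the first action from $\ell/k^2$ to $(\ell+1)/k^2$ whenever $\ell\le k^2-2$ and $b(\ell+1)>b(\ell)$. Define $\hat\pi^-$ in the same way, with the condition $b(\ell+1)<b(\ell)$. Both leave the second step unchanged, and both have $\Delta_\varepsilon=0$.

Their probabilities of playing $1$ differ by

$$\sum_{\ell=0}^{k^2-2}\mu(\ell)\,|b(\ell+1)-b(\ell)|\ \ge\ \frac{k-1}{2k^2}-\rho\ \ge\ 5\rho.$$

By our supposition, both probabilities are within $\rho$ of the expert's value $1/2$. This is a contradiction. ∎
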